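# Transfer Learning for High-Dimensional Perceptrons: The Exact Range of the Gaussian Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning reuses the weights fitted on a source task when training on a target task. For a pair of perceptrons with Gaussian features, Dhifallah and Lu expressed the limiting training and generalization errors through two scalar optimization problems. We determine exactly which centered isotropic feature distributions obey these formulas. They are the distributions whose quadratic forms satisfy a weak law of large numbers. The proof needs no moment beyond the second, no independence between coordinates, no concentration of measure and no smoothness of the loss. It also allows unbounded and infinite transfer weights, so one theorem covers both soft and hard transfer. As an application, we give the boundary between negative and positive transfer for ridge regression at every positive regularization strength.

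## I. Introduction

Weights learned on one task can help or harm the learning of another, depending on how similar the tasks are. Dhifallah and Lu [1] studied this effect for two perceptrons. Their main theorem gives the high-dimensional limits of the target errors, and it reveals a phase transition from negative to positive transfer.

Their proof uses a Gaussian comparison inequality, so it requires Gaussian features. General universality theorems relax this requirement under various sufficient conditions. In this paper, we give a condition that is both necessary and sufficient.

### A. Models and Learning Formulations

Each task $j\in\{s,t\}$ has $n_j$ samples with features $a_{j,i}\in\mathbb R^p$ and labels
$$y_{j,i}=\varphi(a_{j,i}^\top\xi_j,\varepsilon_{j,i}).$$
Here $\xi_j$ is a teacher vector and the $\varepsilon_{j,i}$ are noise variables. The limit $\rho$ of $\xi_s^\top\xi_t$ measures the similarity of the tasks. The source weights are
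$$\hat w_s=\arg\min_w\ \frac1p\sum_{i=1}^{n_s}\ell(y_{s,i};a_{s,i}^\top w)+\frac\lambda2\|w\|^2.\tag{1}$$
The *soft transfer* formulation is
$$\hat w_t=\arg\min_w\ \frac1p\sum_{i=1}^{n_t}\ell(y_{t,i};a_{t,i}^\top w)+\frac\lambda2\|w\|^2+\frac12(w-\hat w_s)^\top\Lambda(w-\hat w_s).\tag{2}$$

The weighting matrix $\Lambda$ is symmetric, with eigenvalues in $[0,\infty]$. An infinite eigenvalue forces $w$ to agree with $\hat w_s$ on the corresponding eigenspace. *Hard transfer* is the case where $\Lambda$ is infinite on the range of an orthogonal projection $Q$ and zero on its kernel.

The training error $\mathcal E_{\rm train}$ is the optimal value of (2) minus $\frac\lambda2\|\hat w_t\|^2$. The generalization error is
$$\mathcal E_{\rm test}=4^{-\upsilon}\,\mathbb E_{a,y}\big[(y-\hat\varphi(a^\top\hat w_t))^2\big],$$
where $(a,y)$ is a fresh target sample and $\hat\varphi$ is a fixed prediction function. We set $\upsilon=0$ for regression and $\upsilon=1$ for classification.

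### B. Main Contributions

*1) Precise Asymptotic Analysis:* For a centered isotropic vector $a\in\mathbb R^p$, define
$$\omega_p=\sup_{\|B\|\le1}\ \frac1p\,\mathbb E\big|a^\top Ba-\operatorname{tr}B\big|,\tag{3}$$
where $\|B\|$ is the operator norm. Theorem 1 proves the formulas of [1, Theorem 1] whenever $\omega_p\to0$, at any rate. It also removes the conditions that [1] places on the largest and the two smallest eigenvalues of $\Lambda$. Theorem 2 shows that the condition $\omega_p\to0$ cannot be weakened.

The main step is Lemma 3, which derives from (3) alone that the prediction score $a^\top\hat w_t$ is asymptotically Gaussian.

*2) Phase Transitions:* The analytical threshold in [1] concerns unregularized least squares with more samples than features. Proposition 1 gives the threshold for every $\lambda>0$, all sampling ratios, and all features with $\omega_p\to0$.

### C. Related Work

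Transfer between linear regression tasks was analyzed in [2]. The closest universality result for transfer learning is that of Ghane, Akhtiamov and Hassibi [3]. It treats the squared loss and interpolation. It assumes bounded sixth moments of all one-dimensional projections, together with a variance bound on quadratic forms.

For a single task, Han and Shen [4] treat independent entries with moments beyond the second, and Hu and Lu [5] treat random features. Montanari and Saeed [6] allow general sub-Gaussian features. They require a minimizer to lie in a set of directions along which the features satisfy a central limit theorem.

Yaakoubi et al. [7] describe the prediction score for concentrated data, taking Gaussian fluctuations of the estimator as a hypothesis. Louart [8] proves such fluctuations for smooth, uniformly convex losses. Zhang, Louart, Tiomoko and Liao [9] obtain the law of the score for $C^4$ Lipschitz losses when the data satisfy a Poincaré inequality. They list weaker concentration hypotheses as a further direction. A Poincaré inequality with a dimension-free constant implies $\omega_p=O(p^{-1/2})$. The papers [6] and [9] also cover anisotropic features and nonquadratic penalties, which we do not consider.

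Condition (3) comes from random matrix theory. Yaskov [10] showed that it characterizes the isotropic vectors whose projections all obey the Marchenko–Pastur law, and our proof of necessity adapts his argument. We also use the leave-one-out method of El Karoui [11], the self-concordance condition of Bach [12], and Tikhomirov's differential equation method for characteristic functions [13]. The last conclusion of Lemma 2 is a form of the approximate linearity studied by Hall and Li [14].

### D. Organization

Section II lists the assumptions. Sections III and IV state the results for soft and hard transfer, and Section V gives examples. Section VI contains the proofs and Section VII concludes. The Appendix proves two lemmas on the scalar problem.

## II. Technical Assumptions

The feature vectors, the noise variables, the pair of teachers and $\Lambda$ are mutually independent.

**Assumption 1 (Isotropic Feature Vectors).** Within each task, the feature vectors are i.i.d. with $\mathbb Ea=0$ and $\mathbb Eaa^\top=I$. Their law may depend on the task and on $p$.

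**Assumption 2 (Weak Concentration).** Both feature laws satisfy $\omega_p\to0$.

**Assumption 3 (High-Dimensional Asymptotics).** As $p\to\infty$, $n_s/p\to\alpha_s\in(0,\infty)$ and $n_t/p\to\alpha_t\in(0,\infty)$. The parameter $\lambda>0$ is fixed.

**Assumption 4 (Loss Function and Regularity).**

- The loss is continuous, convex in $x$, and satisfies $0\le\ell(y;x)\le C(1+y^2+x^2)$.
- The noise variables share a fixed law with $\mathbb E\varepsilon^2<\infty$.
- The function $\varphi$ is almost surely continuous at $(S,\varepsilon)$, where $S\sim\mathcal N(0,1)$ is independent of $\varepsilon$. The function $\hat\varphi$ is continuous almost everywhere.
- We have $|\varphi(s,e)|\le C(1+|s|+|e|)$ and $|\hat\varphi(x)|\le C(1+|x|)$.

**Assumption 5 (Weighting Matrix).** The empirical eigenvalue distribution of $\Lambda$ converges weakly on $[0,\infty]$, in probability, to the law of a random variable $\mu$ with $\mathbb P(\mu<\infty)>0$. We write $\mu_{\min}$ for the smallest point of its support.

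**Assumption 6 (Teacher Vectors).** One of the following holds.

(a) As in [1], $\xi_s=\rho\xi_t+\sqrt{1-\rho^2}\,\xi_r$, where $\xi_t$ and $\xi_r$ are independent and uniform on the unit sphere.

(b) The teachers are deterministic unit vectors with $\xi_s^\top\xi_t\to\rho$ and $\|\xi_s\|_\infty+\|\xi_t\|_\infty\to0$. Each feature vector has i.i.d. entries whose law does not depend on $p$. The matrix $\Lambda$ is diagonal, with i.i.d. entries distributed as $\mu$.

Assumption 4 covers the squared, absolute, hinge and logistic losses, with linear, ReLU or sign labels. The linear growth of $\varphi$ and $\hat\varphi$ is more than [1] requires. With only two moments, faster growth can make $\mathcal E_{\rm test}$ infinite. These two bounds serve only to make $y^2$ and $\hat\varphi(a^\top\hat w_t)^2$ uniformly integrable, so for Gaussian features the integrability conditions of [1] can replace them. We also require $\ell\ge0$ and $\lambda>0$. The latter is needed for the strong convexity argument of [1] as well.

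## III. Sharp Asymptotic Analysis of the Soft Transfer Formulation

Let $S,H$ be independent standard Gaussian variables, independent of $\varepsilon$, and let $Y=\varphi(S,\varepsilon)$. The Moreau envelope of the loss is
$$\mathcal M_y(x;\tau)=\min_c\Big\{\ell(y;c)+\frac{(c-x)^2}{2\tau}\Big\}.$$
For $\sigma>-\mu_{\min}$, with the convention $1/\infty=0$, put
$$T_1(\sigma)=\mathbb E\frac1{\mu+\sigma},\qquad T_2(\sigma)=\sigma-\sigma^2T_1(\sigma),\qquad T_3(\sigma)=\frac1{T_1(\sigma)}-\sigma.$$
Given $\alpha>0$, $\beta_1\in\mathbb R$ and $\beta_2\ge0$, define
$$\mathcal O(q,r,\sigma)=\alpha\,\mathbb E\mathcal M_Y\big(qS+rH;T_1(\sigma)\big)+\frac\lambda2(q^2+r^2)-\frac{\sigma r^2}2+\frac{\beta_2}2T_2(\sigma)+\frac{(q-\beta_1)^2}2T_3(\sigma).\tag{4}$$
The *scalar problem* is
$$\min_{q\in\mathbb R,\ r\ge0}J(q,r),\qquad J(q,r)=\sup_{\sigma>-\mu_{\min}}\mathcal O(q,r,\sigma).\tag{5}$$

For the source task, take $\alpha=\alpha_s$, $\mu\equiv0$ and $\beta_1=\beta_2=0$, and call the minimizer $(q_s^\star,r_s^\star)$. For the target task, take $\alpha=\alpha_t$ and
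$$\beta_1=\rho q_s^\star,\qquad\beta_2=(1-\rho^2)(q_s^\star)^2+(r_s^\star)^2.$$
Call the minimizer $(q_t^\star,r_t^\star)$ and the minimum $C_t^\star$. Up to a rescaling of $\sigma$ in the source problem, these are the two problems of [1], except that we allow negative $q$.

**Theorem 1 (Precise Analysis of the Soft Transfer).** *Under Assumptions 1–6, both scalar problems have unique minimizers. In probability,*
$$\xi_t^\top\hat w_t\to q_t^\star,\qquad\|\hat w_t\|^2\to(q_t^\star)^2+(r_t^\star)^2,\tag{6}$$
$$\mathcal E_{\rm train}\to C_t^\star-\frac\lambda2\big((q_t^\star)^2+(r_t^\star)^2\big).\tag{7}$$
*If $(q_t^\star,r_t^\star)\ne(0,0)$, or if $\hat\varphi$ is continuous at $0$, then also*
$$\mathcal E_{\rm test}\to4^{-\upsilon}\,\mathbb E\big[(Y-\hat\varphi(q_t^\star S+r_t^\star H))^2\big].\tag{8}$$

Noiseless ridge regression already shows that Assumption 2 is needed.

**Theorem 2 (Necessity of Weak Concentration).** *Let Assumptions 1, 3 and 6(a) hold with $\rho=0$. Take $\ell(y;x)=\frac12(y-x)^2$ and $\varphi(s,e)=s$. Suppose that $\xi_t^\top\hat w_t\to q_t^\star$ in probability for every deterministic sequence $\Lambda$ satisfying Assumption 5. Then the target features satisfy $\omega_p\to0$.*

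*Remark 1.* In the setting of Theorem 2, the choices $\hat\varphi(x)=\pm x$ give $\mathcal E_{\rm test}=\|\xi_t\mp\hat w_t\|^2$. Hence (8) for these two choices implies the hypothesis of that theorem. Consider then the model of [1], with a common centered isotropic feature law in place of the Gaussian one. The prediction (8) holds for all the losses, labels, prediction functions, similarities and weighting matrices above **if and only if** $\omega_p\to0$.

## IV. Sharp Asymptotic Analysis of the Hard Transfer Formulation

### A. Asymptotic Predictions

Since Theorem 1 allows infinite weights, hard transfer needs no exchange of limits. We take $\mu=\infty$ with probability $\delta$ and $\mu=0$ otherwise.

**Corollary 1.** *Let Assumptions 1–4 and 6 hold, and suppose that $\operatorname{tr}Q/p\to\delta\in[0,1)$ in probability. Then the conclusions of Theorem 1 hold for hard transfer, with $\mu_{\min}=0$ and*
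$$T_1(\sigma)=\frac{1-\delta}\sigma,\qquad T_2(\sigma)=\delta\sigma,\qquad T_3(\sigma)=\frac{\delta\sigma}{1-\delta}.$$

### B. Phase Transitions

Consider regression with the squared loss and $\hat\varphi(x)=x$. Put $c=\mathbb E[SY]$ and $v_0=\mathbb EY^2-c^2$, and assume $c\ne0$. Let $\theta=\theta(\alpha,\delta)$ be the unique root in $(0,1)$ of
$$\frac{\lambda\theta}{1-\theta}+(1-\delta)\theta=\alpha.$$
Define
$$U(\alpha,\delta)=(1-\delta)\big[v_0+(1-\theta)^2c^2\big],\qquad W(\alpha,\delta)=1-\frac{(1-\delta)\theta^2}\alpha,\qquad\mathcal E_0(\alpha)=\frac{U(\alpha,0)}{W(\alpha,0)}.$$

**Proposition 1 (Regression Phase Transition).** *In the setting of Corollary 1,*
$$\mathcal E_{\rm test}\to\frac{U(\alpha_t,\delta)+\delta\big[\mathcal E_0(\alpha_s)+2(1-\rho)c^2\theta(\alpha_s,0)\big]}{W(\alpha_t,\delta)}.\tag{9}$$
*Transfer at rate $\delta\in(0,1)$ has a smaller limiting error than no transfer if and only if*
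$$\rho>\rho_c(\delta):=1-\frac{W(\alpha_t,\delta)\mathcal E_0(\alpha_t)-U(\alpha_t,\delta)-\delta\,\mathcal E_0(\alpha_s)}{2\delta c^2\theta(\alpha_s,0)}.\tag{10}$$

If $\alpha_s,\alpha_t>1$ and $\lambda\downarrow0$, then $\theta\to1$ and
$$\rho_c(\delta)\to1-\frac{v_0}{2c^2}\Big(\frac1{\alpha_t-1}-\frac1{\alpha_s-1}\Big).$$
This is the threshold found in [1].

## V. Additional Examples

*Heavy tails.* For independent entries, Assumption 2 is equivalent to the Lindeberg condition [10]:
$$\frac1p\sum_j\mathbb E\big[a(j)^2;\,|a(j)|>\epsilon\sqrt p\,\big]\to0\quad\text{for all }\epsilon>0.$$
Theorem 1 therefore covers i.i.d. entries from any fixed law with mean zero and variance one.

*Strong dependence.* Suppose that the entries of $a$ are four-wise independent random signs. Then $\operatorname{Var}(a^\top Ba)\le2p$ for $\|B\|\le1$, so Theorem 1 applies. Such a law can be uniform on $O(p^2)$ points [15]. If $a_0$ is one of these points, then $\mathbb E|a^\top a_0/\sqrt p|^6$ is at least of order $p$. The moment condition of [3] thus fails, as does any dimension-free sub-Gaussian bound. The law is discrete, so it also fails the Poincaré inequality of [9].

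*Failure of the predictions.* Choose one of the two halves of the coordinates at random. Fill it with i.i.d. $\mathcal N(0,2)$ entries and set the other half to zero. This vector is isotropic and sub-Gaussian, and it obeys the Marchenko–Pastur law (see [10]). The projection onto one half violates Assumption 2. By Theorem 2, the Gaussian predictions fail for some weighting matrix.

## VI. Technical Details

Call a feature law *admissible* if it is centered and isotropic with $\omega_p\to0$. Constants $C$ do not depend on $p$, and a *bounded* vector or matrix has norm $O(1)$. Limits of vectors are in Euclidean norm. Limits of random quantities are in probability unless stated otherwise. A limit that holds for all bounded deterministic sequences is uniform on balls, so it can be applied conditionally.

We use two standard inequalities. The coordinates of an isotropic vector are orthonormal in $L^2$, so Bessel's inequality gives
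$$\|\mathbb E[aZ]\|^2\le\mathbb E|Z|^2\tag{11}$$
for every scalar random variable $Z$. Next, let $Z$ be a symmetric, possibly vector-valued, function of $n$ i.i.d. samples. If $Z^-$ depends only on samples $2,\dots,n$, the Efron–Stein inequality [16, Theorem 3.1] gives
$$\mathbb E\|Z-\mathbb EZ\|^2\le n\,\mathbb E\|Z-Z^-\|^2.\tag{12}$$

### A. Technical Tool: Gaussian Behavior from Quadratic Forms

**Lemma 1 (Small Inner Products).** *Let $a,a'$ be independent and admissible.*

*(a) If $v_1,\dots,v_n$ are deterministic, $n=O(p)$ and $\max_j\|v_j\|\le C$, then $\max_j|v_j^\top a|/\sqrt p\to0$.*

*(b) If $M$ is bounded and deterministic and $Z=a'^\top Ma/p$, then $p\,\mathbb E\min(Z^2,Z^4)\to0$.*

*Proof.* (a) Assume $\|v_j\|\le1$ and fix $\epsilon>0$. Split the vectors into a bounded number of groups of size at most $\epsilon^2p/2$. Let $P$ project onto the span of one group. If $|v_j^\top a|>\epsilon\sqrt p$ for a member of that group, then $a^\top Pa-\operatorname{tr}P>\epsilon^2p/2$. This event has probability at most $2\omega_p/\epsilon^2$.

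(b) Since $p\,\mathbb EZ^2\le C$, the event $|Z|\le\epsilon$ contributes at most $C\epsilon^2$. Integrating over $a'$ first shows that the event $\|a\|^2>2p$ contributes at most
$$C\,\mathbb E\big[\|a\|^2/p;\ \|a\|^2>2p\big]\le2C\omega_p.$$
The event $\|a'\|^2>2p$ is handled in the same way. On the remaining event $A$, the variable $Z$ is bounded, so it suffices to show that $p\,\mathbb P(A)\to0$.

Let $\pi=\mathbb P(A\mid a')$. Chebyshev's inequality gives $p\pi\le C/\epsilon^2$. Take $p$ independent copies $a_j$ of $a$, and apply (a) to $a'$ with $v_j=\mathbf 1\{\|a_j\|^2\le2p\}Ma_j/\sqrt p$. This gives $\mathbb E[1-(1-\pi)^p]\to0$. Hence $p\pi\to0$ in probability, and by boundedness also in mean. ∎

For an admissible law, define
$$\chi(v)=\mathbb Ee^{\mathrm ia^\top v},\qquad\Psi(v)=\nabla\chi(v)+\chi(v)v.$$
By isotropy, $\chi$ has bounded gradient and Hessian. Thus $\Psi$ is Lipschitz on each ball, uniformly in $p$. Centering gives $\Psi(0)=0$. For a standard Gaussian vector, denoted $a^G$, the function $\Psi$ vanishes identically.

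**Lemma 2 (Gaussian Projections).** *Let $V\in\mathbb R^{p\times2}$ be deterministic, with $V^\top V\to\Omega$ and $\Psi(Vc)\to0$ for all $c\in\mathbb R^2$. Then $V^\top a$ converges in law to $\mathcal N(0,\Omega)$, and $\|V^\top a\|^2$ is uniformly integrable. For every bounded $f$ that is continuous $\mathcal N(0,\Omega)$-almost everywhere,*
$$\mathbb E[af(V^\top a)]-\mathbb E[a^Gf(V^\top a^G)]\to0.$$

*Proof.* For $v=Vc$,
$$\frac d{dt}\big[e^{t^2\|v\|^2/2}\chi(tv)\big]=e^{t^2\|v\|^2/2}\,v^\top\Psi(tv).$$
Integrating over $[0,1]$ gives $\chi(v)-e^{-\|v\|^2/2}\to0$, which proves convergence in law. The second moments converge by isotropy, and uniform integrability follows.

For $f(x)=e^{\mathrm ic^\top x}$, the last claim follows from $\nabla\chi(v)=-\chi(v)v+o(1)$. Linear combinations $f_0$ of these functions are dense in $L^2(\mathcal N(0,\Omega))$. By (11), replacing $f$ with $f_0$ changes each expectation by at most $\|f-f_0\|_{L^2(\mathcal N(0,\Omega))}+o(1)$. ∎

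The next lemma will be applied both to the teachers and to the fluctuations of the estimators.

**Lemma 3 (Gaussian Fluctuations).** *Let $z\in\mathbb R^p$ be a centered symmetric function of $n=O(p)$ i.i.d. samples. Let $a_1$ be an admissible vector determined by the first sample. Suppose that*
$$\mathbb E\|z-z^--uMa_1/p\|^2=o(1/p),$$
*where $z^-$ and $M$ depend only on samples $2,\dots,n$, $\|M\|\le C$, and $|u|\le C\,\mathbf 1\{\|a_1\|^2\le2p\}$. Then $\mathbb E\|z\|^2=O(1)$.*

*Moreover, let $c$ and $B$ be bounded and deterministic, and put $\nu=\mathbb E\|Bz\|^2$. Let $a$ be an independent vector with any admissible law, and let $\Psi$ correspond to that law. Then:*

*(a) $c^\top z\to0$ in $L^2$, and $z^\top Bz-\mathbb Ez^\top Bz\to0$ in $L^1$;*

*(b) $\mathbb E_a\big|\mathbb E_ze^{\mathrm ia^\top Bz}-e^{-\nu/2}\big|^2\to0$;*

*(c) $\Psi(c+Bz)-e^{-\nu/2}\Psi(c)\to0$.*

*Proof.* Put $d=uMa_1/p$, so that $\|d\|^2\le C/p$. For any $f$ with bounded Lipschitz constant, (12) gives
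$$\mathbb E\|f(z)-\mathbb Ef(z)\|^2\le2n\,\mathbb E\|f(z^-+d)-f(z^-)\|^2+o(1).\tag{13}$$
In particular, $\mathbb E\|z\|^2=O(1)$.

Suppose that $f$ is scalar, with bounded gradient and Hessian. The increment in (13) is $d^\top\nabla f(z^-)+O(1/p)$. Its second moment is $O(p^{-2})$ because $a_1$ is isotropic and independent of $(M,z^-)$. Hence $\operatorname{Var}f(z)\to0$. Taking $f(z)=c^\top z$ and $f(z)=(1+\|Bz\|^2)^{1/2}$ proves (a), since every quadratic form is a difference of two nonnegative ones.

The vector $Bz$ satisfies the same hypotheses as $z$, so we may take $B=I$ in (b) and (c). For a measurable $k:\mathbb R^p\to\mathbb C$ with $|k|\le1$, and for $t\in[0,1]$, set
$$\chi_k(v)=\mathbb E[k(a)e^{\mathrm ia^\top v}],\qquad h(t)=\mathbb E\chi_k(tz),\qquad\Gamma_t(v)=\nabla\chi_k(v)+h(t)v.$$
All estimates below are uniform in $k$ and $t$. The scalar bound shows that $\chi_k(tz)$ and $\chi_k(tz^-)$ equal $h(t)+o(1)$ in $L^2$.

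We claim that the *vector* $\Gamma_t(tz)$ also concentrates. Consider
$$N(v)=\nabla^2\chi_k(v)+\chi_k(v)I=-\mathbb E\big[(aa^\top-I)k(a)e^{\mathrm ia^\top v}\big].$$
If $N_0$ is its real or imaginary part, then $\|N_0\|\le2$ and
$$\|N_0\|_F^2\le\mathbb E|a^\top N_0a-\operatorname{tr}N_0|\le2p\,\omega_p.$$
With $v=tz^-$, we have the identity
$$\Gamma_t(v+td)-\Gamma_t(v)=tN(v)d+t\big(h(t)-\chi_k(v)\big)d+\mathrm i\,\mathbb E_a\Big[a\,k(a)e^{\mathrm ia^\top v}\big(e^{\mathrm ita^\top d}-1-\mathrm ita^\top d\big)\Big].$$
Each of the three terms has second moment $o(1/p)$:

- For the first, the second moment is at most $Cp^{-2}\,\mathbb E\|N(v)M\|_F^2\le C\omega_p/p$.
- For the second, use $\|d\|^2\le C/p$ and the concentration of $\chi_k(v)$.
- For the third, (11) bounds the squared norm by $C\,\mathbb E_a\min(|a^\top d|^2,|a^\top d|^4)$. Lemma 1(b) then applies conditionally on $M$.

By (13), $\mathbb E\|\Gamma_t(tz)-\mathbb E\Gamma_t(tz)\|^2\to0$, as claimed.

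Since $z$ is centered, it follows that
$$h'(t)=\mathbb E[z^\top\Gamma_t(tz)]-t\nu h(t)=-t\nu h(t)+o(1).$$
Thus $h(1)=e^{-\nu/2}\,\mathbb Ek(a)+o(1)$. The supremum over $k$ gives
$$\mathbb E_a\big|\mathbb E_ze^{\mathrm ia^\top z}-e^{-\nu/2}\big|\to0,$$
and (b) follows by boundedness.

Finally, take $k(a)=e^{\mathrm ia^\top c}$. Then $\chi(c+z)=e^{-\nu/2}\chi(c)+o(1)$. The concentration of $\Gamma_1(z)$, followed by (b) and (11), gives
$$\nabla\chi(c+z)+\chi(c+z)z=\mathbb E\nabla\chi(c+z)+o(1)=e^{-\nu/2}\nabla\chi(c)+o(1).$$
Adding $\chi(c+z)c$ proves (c). ∎

### B. Reduction to a Single Task

Let $D=(\lambda I+\Lambda)^{-1}$, so that $0\preceq D\preceq I/\lambda$. For $f\in C[0,1/\lambda]$, write $\langle f\rangle=\mathbb Ef(1/(\lambda+\mu))$. Call a pair $(v_1,v_2)$ *generic with Gram matrix $\Omega$* if
$$v_j^\top f(D)v_l\to\Omega_{jl}\langle f\rangle,\qquad\Psi\big(f_1(D)v_1+f_2(D)v_2\big)\to0\tag{14}$$
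for all continuous $f,f_1,f_2$ and for both feature laws.

It is enough to check (14) on a countable dense set of functions. Every subsequence therefore has a further subsequence along which (14) and Assumption 5 hold almost surely. This allows us to condition on $D$ and a generic pair and to treat them as deterministic.

**Proposition 2 (Single Task).** *Consider (2) with $n/p\to\alpha$, a teacher $\xi$, and a vector $w_s$ in place of $\hat w_s$. Let Assumptions 1–5 hold. Suppose that $D,\xi,w_s$ are deterministic and that $(\xi,w_s)$ is generic with Gram matrix*
$$\begin{pmatrix}1&\beta_1\\\beta_1&\beta_1^2+\beta_2\end{pmatrix}.$$
*Then (5) has a unique minimizer $(q,r)$, and the solution $\hat w$ has the following properties.*

*(a) The optimal value tends to $J(q,r)$. Also $\xi^\top\hat w\to q$, $\|\hat w\|^2\to q^2+r^2$, and $\Psi(c_1\xi+c_2\hat w)\to0$ for all scalars $c_1,c_2$.*

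*(b) Suppose that $\Lambda=0$, and put $z_s=\hat w-q\xi$. For bounded deterministic $c$ and $B$, we have $c^\top z_s\to0$ and $z_s^\top Bz_s-r^2\operatorname{tr}B/p\to0$. For any admissible law, $\Psi(c)\to0$ implies $\Psi(c+Bz_s)\to0$.*

*Proof of Theorem 1.* We first show that $(\xi_t,\xi_s)$ is generic, with diagonal Gram entries $1$ and off-diagonal entry $\rho$.

Under Assumption 6(a), consider $z=p^{-1}\sum_{i=1}^pa_i^G$. It satisfies the hypotheses of Lemma 3 with $M=I$ and $u=\mathbf 1\{\|a_1^G\|^2\le2p\}$. The vector $z/\|z\|$ is uniform on the sphere and differs from $z$ by $o(1)$. Condition on $D$. Lemma 3(a) gives the first limit in (14). Starting from $\Psi(0)=0$ and applying Lemma 3(c) to $\xi_t$ and then to $\xi_r$ gives the second.

Under Assumption 6(b), the first limit follows from Chebyshev's inequality. The vector $v=f_1(D)\xi_t+f_2(D)\xi_s$ is bounded and $\|v\|_\infty\to0$. If $\chi_0$ is the characteristic function of one entry, then
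$$|\Psi(v)_j|\le|\chi_0'(v_j)+v_j\chi_0(v_j)|=o(|v_j|)$$
uniformly in $j$. This gives the second limit.

Now condition on $(D,\xi_t,\xi_s)$ and apply Proposition 2 to the source problem, whose weighting matrix is zero, with $w_s=0$. Write $\hat w_s=q_s^\star\xi_s+z_s$. Part (b) shows that $(\xi_t,\hat w_s)$ is generic with Gram entries $1$, $\rho q_s^\star$ and $(q_s^\star)^2+(r_s^\star)^2$. These equal $1$, $\beta_1$ and $\beta_1^2+\beta_2$.

Next, condition also on the source data and apply part (a) to the target problem. This proves (6) and (7). Finally, Lemma 2 applies to $(\xi_t,\hat w_t)$ along almost surely convergent subsequences. By Assumption 4, the squared prediction error is uniformly integrable and almost surely continuous under the limit law. This proves (8). ∎

### C. Precise Analysis of a Single Task

We now prove Proposition 2. Write $X=qS+rH$ and $g=\partial_x\mathcal M_Y(X;T_1(\sigma))$. Since $\partial_\tau\mathcal M=-(\partial_x\mathcal M)^2/2$, the condition $\nabla\mathcal O=0$ reads
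$$\begin{aligned}(\sigma-\lambda)r&=\alpha\,\mathbb E[Hg],\\0&=\lambda q+\alpha\,\mathbb E[Sg]+(q-\beta_1)T_3(\sigma),\\r^2&=\beta_2T_2'(\sigma)+(q-\beta_1)^2T_3'(\sigma)-\alpha\,\mathbb E[g^2]\,T_1'(\sigma).\end{aligned}\tag{15}$$
With $G_\mu=1/(\mu+\sigma)$, the derivatives are
$$T_1'=-\mathbb EG_\mu^2,\qquad T_2'=\mathbb E(1-\sigma G_\mu)^2,\qquad T_3'=\operatorname{Var}(G_\mu)/T_1^2.$$

**Lemma 4 (Stationary Points).** *If $(q_*,r_*,\sigma_*)$ solves (15), with $r_*\ge0$ and $\sigma_*>0$, then $J(q_*,r_*)=\mathcal O(q_*,r_*,\sigma_*)$. For all $q\in\mathbb R$ and $r\ge0$,*
$$J(q,r)\ge J(q_*,r_*)+\frac\lambda2\big[(q-q_*)^2+(r-r_*)^2\big].\tag{16}$$

The proof is in the Appendix.

In Steps 1–4 we assume that the loss is *regular*. This means that it is $C^4$ in $x$, that $\ell,\ell',\ell''$ are jointly continuous, and that for some constant $K$,
$$\ell(y;0)+|\ell'|+\ell''\le K,\qquad|\ell'''|+|\ell''''|\le K\ell''.\tag{17}$$
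We also discard long feature vectors by setting $\ell_i=\mathbf 1\{\|a_i\|^2\le2p\}\,\ell(y_i;\cdot)$. Step 5 removes both restrictions.

Put $L=D^{1/2}$ and $w_0=(I-\lambda D)w_s$. Substitute $w=w_0+Lx$ and complete the square. Up to a deterministic constant, the problem becomes the minimization of
$$F(x)=\frac12\|x\|^2+\frac1p\sum_{i=1}^n\ell_i\big(a_i^\top(w_0+Lx)\big).\tag{18}$$
This is valid also when $\Lambda$ has infinite eigenvalues, because the minimizer $\hat x$ lies in the range of $D$. Define
$$\tilde a_i=\mathbf 1\{\|a_i\|^2\le2p\}La_i,\qquad u_i=\ell_i'(a_i^\top\hat w),\qquad d_i=\ell_i''(a_i^\top\hat w),\qquad R=\nabla^2F(\hat x)^{-1}.$$
Optimality gives $\hat x=-p^{-1}\sum_iu_i\tilde a_i$. A superscript "$-$" denotes the corresponding quantity for the problem without the first sample.

#### 1) Removing One Sample

**Lemma 5 (Leave-One-Out Expansion).** *There are a bounded random variable $\zeta\to0$ and a matrix $0\preceq\bar R\preceq I$ such that, with $R_1=\nabla^2F^-(\hat x)^{-1}$,*
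$$\Delta:=\hat x-x^-=-\frac{u_1}p\bar R\tilde a_1,\qquad\|\bar R-R^-\|+\|R_1-R^-\|\le C\zeta.\tag{19}$$
*For bounded deterministic $B$, put $\mathsf t(B)=\mathbb E\operatorname{tr}(BR)/p$. Then $\operatorname{tr}(BR^-)/p-\mathsf t(B)\to0$.*

*Proof.* Let $\zeta=\max_{j\ge2}|\tilde a_j^\top R^-\tilde a_1|/p$. It is at most $2/\lambda$. It tends to zero by Lemma 1(a), applied conditionally on samples $2,\dots,n$.

Define $x(t)$ by $\nabla F^-(x(t))=-tu_1\tilde a_1/p$, and put $R_t=\nabla^2F^-(x(t))^{-1}$. Then
$$x(0)=x^-,\qquad x(1)=\hat x,\qquad x'(t)=-u_1R_t\tilde a_1/p.$$
The function $e(t)=\max_{j\ge2}|\tilde a_j^\top(x(t)-x^-)|$ is therefore bounded on $[0,1]$. By (17), each $\ell_j''$ changes by a factor of at most $\exp(Ke(t))$ between $x^-$ and $x(t)$. Hence
$$(1-Ce(t))R^-\preceq R_t\preceq(1+Ce(t))R^-.\tag{20}$$
It follows that $e(t)\le C\int_0^t(\zeta+e(s))\,ds$, and Grönwall's inequality gives $e(t)\le C\zeta$. This proves (19) with $\bar R=\int_0^1R_t\,dt$.

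For the trace, $R-R_1$ has rank at most one, so $\operatorname{tr}B(R-R_1)=O(1)$. The resolvent identity gives
$$\operatorname{tr}B(R_1-R^-)=-\frac1p\sum_{j\ge2}(d_j-d_j^-)\,\tilde a_j^\top R^-BR_1\tilde a_j.$$
By (17) and the bound on $e(1)$,
$$d_j-d_j^-=\ell_j'''(a_j^\top w^-)\,\tilde a_j^\top\Delta+O\big(\zeta d_j^-|\tilde a_j^\top\Delta|\big).$$
Replacing $R_1$ by $R^-$, we obtain
$$\operatorname{tr}B(R_1-R^-)=-f^\top\Delta+O\Big(\zeta\sum_{j\ge2}d_j^-|\tilde a_j^\top\Delta|\Big),\qquad f=\sum_{j\ge2}\ell_j'''(a_j^\top w^-)\frac{\tilde a_j^\top R^-BR^-\tilde a_j}p\,\tilde a_j.$$

Write $\|x\|_-=\|(R^-)^{-1/2}x\|$. By the Cauchy–Schwarz inequality, every $x$ satisfies
$$|f^\top x|\le C\sum_{j\ge2}d_j^-|\tilde a_j^\top x|\le Cp\|x\|_-.$$
In particular, $\|R^-f\|\le Cp$. From (20),
$$\|\Delta\|_-\le C/\sqrt p,\qquad\|\Delta+u_1R^-\tilde a_1/p\|_-\le C\zeta/\sqrt p.$$
Consequently,
$$\operatorname{tr}B(R_1-R^-)=u_1f^\top R^-\tilde a_1/p+O(\zeta\sqrt p).$$
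The first term has bounded second moment, because $R^-f$ is independent of $a_1$. Thus $\mathbb E|\operatorname{tr}B(R-R^-)|^2=o(p)$, and (12) completes the proof. ∎

#### 2) Locating the Mean

Put $\bar x=\mathbb E\hat x$, $z=\hat x-\bar x$, $z^-=x^--\bar x$ and $m=w_0+L\bar x$. The vector $\bar x=-(n/p)L\,\mathbb E[u_1a_1]$ is bounded by (11). By (19), Lemma 3 applies to $z$ with $u=-u_1$ and $M=R^-L$.

We may pass to subsequences, since Lemma 4 will show that the final limits do not depend on them. Assume that $\mathsf t(D)\to\tau$ and $\mathbb E\|Lz\|^2\to\nu$. Lemma 5 and Assumption 2 give
$$a_1^\top\hat w=a_1^\top w^--\tau_1u_1,\qquad\tau_1=\tilde a_1^\top\bar R\tilde a_1/p\to\tau.\tag{21}$$

Let $g(y;x)$ be the solution of $g=\ell'(y;x-\tau g)$. For $\tau>0$ it equals $\partial_x\mathcal M_y(x;\tau)$. It is continuous and bounded, and
$$0\le\partial_xg=\frac{\ell''}{1+\tau\ell''}\le K,\qquad|\partial_\tau g|\le K^2.$$
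Thus (21) implies $u_1-g(y_1;a_1^\top w^-)\to0$ in $L^2$.

Define $\Xi(w)=\alpha\,\mathbb E[a\,g(y;a^\top w)]$, where $(a,y)$ is a fresh sample. By (11), $\Xi$ is bounded and Lipschitz, and
$$\alpha\,\mathbb E[u_1a_1\mid\text{samples }2,\dots,n]-\Xi(w^-)\to0\quad\text{in }L^2.\tag{22}$$
In particular, $\bar x=-L\,\mathbb E\,\Xi(m+Lz)+o(1)$.

By Lemma 3(b), the conditional law of $a^\top Lz$ given $a$ converges weakly to $\mathcal N(0,\nu)$, in probability. The functions $g(y;x+\cdot)$ are uniformly bounded and Lipschitz. Using (11) again, we get $\Phi(\bar x)\to0$, where
$$\Phi(x)=x+\alpha L\,\mathbb E\big[a\,\bar g\big(y;a^\top(w_0+Lx)\big)\big],\qquad\bar g(y;x)=\mathbb E_H\,g(y;x+\sqrt\nu H).$$
Mean equations of this type also appear in [7] and [9]. Since $\bar g$ is nondecreasing in $x$,
$$(x-x')^\top(\Phi(x)-\Phi(x'))\ge\|x-x'\|^2.$$
It is therefore enough to find one approximate zero of $\Phi$.

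Let $\Phi_G$ be the same map for Gaussian features. It is the gradient of a strongly convex function, and its zero $x_G$ is bounded by (11). Put $m_G=w_0+Lx_G$. Gaussian integration by parts in the directions orthogonal to $\xi$ gives
$$\alpha\,\mathbb E\big[a^G\,\bar g\big(\varphi(\xi^\top a^G,\varepsilon);m_G^\top a^G\big)\big]=\gamma_pm_G-\eta_p\xi$$
for bounded scalars $\gamma_p\ge0$ and $\eta_p$. Hence $m_G=(I+\gamma_pD)^{-1}(w_0+\eta_pD\xi)$.

Along a subsequence on which these scalars converge, $m_G=f_1(D)\xi+f_2(D)w_s+o(1)$ for fixed continuous $f_1,f_2$. By (14), Lemma 2 applies to $(\xi,m_G)$. We use it with $f(s,x)=\mathbb E_\varepsilon\,\bar g(\varphi(s,\varepsilon);x)$, which is continuous at $(s,x)$ for almost every $s$ and every $x$. This gives $\Phi(x_G)\to0$, and therefore $m-m_G\to0$.

#### 3) Deriving the Scalar Equations

We now have $\hat w=m_G+Lz+o(1)$. By Lemma 3(a) and (c), there are constants $q$ and $r\ge0$ such that
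$$\xi^\top\hat w\to q,\qquad\|\hat w\|^2\to q^2+r^2,\qquad\Psi(c_1\xi+c_2\hat w)\to0.$$
The same limits hold for $w^-$, and the squared norms converge in $L^1$.

Apply Lemma 2 conditionally on $w^-$. It shows that $(y_1,a_1^\top w^-)$ converges in law to $(Y,X)$. The squares of both coordinates are uniformly integrable, by Assumption 4 and because $\mathbb E(a_1^\top w^-)^2=\mathbb E\|w^-\|^2\to q^2+r^2$. With $g=g(Y;X)$, set
$$\gamma=\alpha\,\mathbb E\,\partial_xg,\qquad\eta=\gamma q-\alpha\,\mathbb E[Sg],\qquad\kappa=\alpha\,\mathbb Eg^2,\qquad\sigma=\lambda+\gamma.$$
Lemma 2 and Gaussian integration by parts also give
$$\Xi(w^-)-(\gamma w^--\eta\xi)\to0.\tag{23}$$
This convergence holds in $L^2$, since $\|w^-\|^2$ is uniformly integrable.

*The mean.* By (22) and (23), $\bar x=L(\eta\xi-\gamma m)+o(1)$. Solving for $m$ gives
$$m=w_s+Gb+o(1),\qquad b=\eta\xi-\sigma w_s,\qquad G=D(I+\gamma D)^{-1}=(\Lambda+\sigma I)^{-1}.\tag{24}$$

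*The resolvent.* Multiply the identity $I=R+p^{-1}\sum_id_iR\tilde a_i\tilde a_i^\top$ by a bounded $B$ and take expected traces. The Sherman–Morrison formula gives
$$\frac{\operatorname{tr}B}p=\mathsf t(B)+\frac np\,\mathbb E\frac{d_1\,\tilde a_1^\top BR_1\tilde a_1/p}{1+d_1\,\tilde a_1^\top R_1\tilde a_1/p}=\mathsf t(B)+\gamma\,\mathsf t(DB)+o(1).$$
The last step uses Lemma 5, Assumption 2 and (21). Replacing $B$ by $(I+\gamma D)^{-1}B$ yields
$$\mathsf t(B)=\frac1p\operatorname{tr}\big((I+\gamma D)^{-1}B\big)+o(1).\tag{25}$$
In particular, $\tau=T_1(\sigma)$, so $g$ is the variable that appears in (15).

*The fluctuations.* By symmetry of the samples,
$$\mathbb Ez^\top Bz=\mathbb E\hat x^\top Bz=-\frac np\,\mathbb E\big[u_1\tilde a_1^\top B(z^-+\Delta)\big].$$
By (22), (23) and $\mathbb Ez^-\to0$, the term with $z^-$ equals $-\gamma\,\mathbb Ez^\top DBz+o(1)$. By Lemma 5 and Assumption 2, the term with $\Delta$ equals $\kappa\,\mathsf t(DB)+o(1)$. The same substitution for $B$, together with (25), gives
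$$\mathbb Ez^\top Bz=\frac\kappa p\operatorname{tr}\big(D(I+\gamma D)^{-2}B\big)+o(1).\tag{26}$$

Put $\eta_1=\eta-\sigma\beta_1$. Then (24) reads
$$m=(\beta_1I+\eta_1G)\xi+(I-\sigma G)(w_s-\beta_1\xi)+o(1).$$
Using (14), and (26) with $B=D$, we find
$$q=\beta_1+\eta_1T_1(\sigma),\qquad r^2=\eta_1^2\operatorname{Var}(G_\mu)+\beta_2\,\mathbb E(1-\sigma G_\mu)^2+\kappa\,\mathbb EG_\mu^2.$$
These are the second and third equations of (15). The first is the integration by parts identity $\alpha\,\mathbb E[Hg]=\gamma r$. By Lemma 4, $(q,r)$ is the unique minimizer of (5).

If $\Lambda=0$, then $m=q\xi+o(1)$, $z_s=Lz+o(1)$ and $r^2=\kappa/\sigma^2$. Part (b) of Proposition 2 then follows from (26) and Lemma 3.

#### 4) The Optimal Value

We have $0\le\min F-\min F^-\le\ell_1(a_1^\top w^-)/p$, and the last quantity has second moment $O(p^{-2})$. By (12), the optimal value concentrates. It remains to compute its mean.

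By (21), the expected loss term tends to
$$\alpha\,\mathbb E\,\ell(Y;X-\tau g)=\alpha\,\mathbb E\mathcal M_Y(X;\tau)-\kappa\tau/2.$$
The expected ridge term tends to $\frac\lambda2(q^2+r^2)$. The transfer penalty equals
$$\tfrac12(\hat x-\lambda Lw_s)^\top(I-\lambda D)(\hat x-\lambda Lw_s).$$
Moreover,
$$\bar x-\lambda Lw_s=L(I+\gamma D)^{-1}b+o(1),\qquad(I-\lambda D)D(I+\gamma D)^{-2}=G-\sigma G^2.$$
By (14) and (26), the expected penalty tends to
$$\tfrac12(\eta_1^2+\sigma^2\beta_2+\kappa)(T_1+\sigma T_1')=\tfrac12\big[(q-\beta_1)^2T_3+\beta_2T_2+\kappa T_1-\sigma r^2\big],$$
where the equality uses the third equation of (15). The three limits add up to $\mathcal O(q,r,\sigma)=J(q,r)$.

#### 5) General Loss Functions

Let $\ell$ satisfy Assumption 4, and define
$$\bar\ell^{(k)}(y;x)=\inf_{x'}\{\ell(y;x')+k|x-x'|\},\qquad\ell^{(k)}(y;x)=\vartheta(y/k)\,\mathbb E\,\bar\ell^{(k)}(y;x+\Upsilon/k^2).$$
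Here $\Upsilon$ is a standard logistic variable. The cutoff $\vartheta:\mathbb R\to[0,1]$ is continuous, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

The function $\bar\ell^{(k)}$ is continuous, nonnegative, and convex and $k$-Lipschitz in $x$. Its second derivative in $x$ is a positive measure of mass at most $2k$. The first two derivatives of the logistic density are bounded in absolute value by the density itself. Hence $\ell^{(k)}$ is regular, and $0\le\ell^{(k)}\le\ell+2/k$. The error
$$\varrho_k(y,t)=\sup_{|x|\le t}|\ell(y;x)-\ell^{(k)}(y;x)|$$
is continuous, is at most $C(1+y^2+t^2)$, and tends to zero pointwise as $k\to\infty$.

**Lemma 6 (Continuity of the Scalar Problem).** *Problem (5) for $\ell$ has a unique minimizer $(q,r)$. The minimizers $(q_k,r_k)$ and the minima for $\ell^{(k)}$ converge to $(q,r)$ and $J(q,r)$.*

The proof is in the Appendix.

Let $F_k$ be the objective (18) for $\ell^{(k)}$, with minimizer $\hat x_k$ and weights $\hat w_k$. Let $F$ now denote the original objective, with no sample discarded. Then $F_k\le F+C/k$.

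By (21), $a_1^\top\hat w_k$ is a proximal point of $\ell^{(k)}(y_1;\cdot)$ with parameter $\tau_1\le2/\lambda$. This proximal map is 1-Lipschitz and moves $0$ by at most $(2\tau_1\ell^{(k)}(y_1;0))^{1/2}$. Therefore
$$|a_1^\top\hat w_k|\le|a_1^\top w_k^-|+C(1+|y_1|),$$
with $C$ independent of $k$. The convergence in law and the uniform integrability from Step 3 give
$$\limsup_{p\to\infty}\mathbb E|F(\hat x_k)-F_k(\hat x_k)|\le\alpha\,\mathbb E\,\varrho_k\big(Y,|q_kS+r_kH|+C(1+|Y|)\big).$$
The discarded samples contribute nothing in the limit, by uniform integrability and $\mathbb P(\|a_1\|^2>2p)\to0$. The right side tends to zero as $k\to\infty$ by dominated convergence.

Finally, strong convexity gives
$$\tfrac12\|\hat x_k-\hat x\|^2\le F(\hat x_k)-\min F\le|F(\hat x_k)-F_k(\hat x_k)|+C/k.$$
Thus $\hat w_k-\hat w$ and $\min F_k-\min F$ vanish when $p\to\infty$ and then $k\to\infty$. Since $\Psi$ is Lipschitz on balls, Lemma 6 carries every conclusion of Proposition 2 over to $\ell$. ∎

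### D. Phase Transitions in the Hard Formulation

For the squared loss, $g=(X-Y)/(1+\tau)$. Let $\gamma>0$ be the unique root of the increasing equation $\gamma(1+T_1(\lambda+\gamma))=\alpha$. Set $\sigma=\lambda+\gamma$ and $\tau=T_1(\sigma)$. The first equation of (15) then holds, and the other two become
$$q=\beta_1+\tau(\gamma c-\sigma\beta_1),\qquad r^2=\beta_2T_2'+(q-\beta_1)^2T_3'-\frac{\gamma^2T_1'}\alpha\,\mathcal E,\tag{27}$$
where $\mathcal E=\mathbb E(Y-X)^2=v_0+(q-c)^2+r^2$. Since $-\gamma^2T_1'\le\gamma\tau<\alpha$, there is a solution $r^2\ge0$. Lemma 4 identifies $(q,r)$ as the minimizer.

*Proof of Proposition 1.* For hard transfer, $\gamma/\sigma=\theta(\alpha,\delta)$. Equation (27) gives $q=\delta\beta_1+(1-\delta)\theta c$ and
$$W(\alpha,\delta)\,\mathcal E=U(\alpha,\delta)+\delta\big[v_0+(\beta_1-c)^2+\beta_2\big].$$
The case $\delta=0$ describes the source task. It gives $q_s^\star=\theta(\alpha_s,0)c$ and $v_0+(q_s^\star-c)^2+(r_s^\star)^2=\mathcal E_0(\alpha_s)$. For the target task, the bracket therefore equals $\mathcal E_0(\alpha_s)+2(1-\rho)cq_s^\star$. This proves (9). Since $W>0$, comparing (9) with $\mathcal E_0(\alpha_t)$ proves (10). ∎

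### E. Necessity of Weak Concentration

*Proof of Theorem 2.* Let $P$ be a sequence of orthogonal projections with $\operatorname{tr}P/p\to\pi\in(0,1]$. Fix $t\in(0,1/\lambda]$ and choose $\Lambda$ so that $D=tP$. Here $\beta_1=0$, $c=1$ and $\tau=\pi t/(1+\gamma t)$. By (27),
$$q_t^\star=\frac{\alpha_t\tau}{1+\tau}\le\alpha_tt,\qquad\tau=t(\pi-q_t^\star).\tag{28}$$

Let $A=p^{-1}\sum_ia_ia_i^\top$ for the target features, and put $R=(I+LAL)^{-1}$, $M=LRLA$ and $w_0=(I-\lambda D)\hat w_s$. The normal equations give
$$\hat w_t=M\xi_t+(I-M)w_0.$$
Since $\|RLA^{1/2}\|\le1$, we have $\|Mx\|^2\le t\,x^\top Ax$ for all $x$. Comparison with $w=0$ in (1) gives $\mathbb E\|w_0\|^2=O(1)$. Thus $\mathbb E\|M\|_F^2=O(p)$ and $\mathbb E\|(I-M)w_0\|^2=O(1)$.

Because $\rho=0$, the uniform vector $\xi_t$ is independent of $(M,w_0)$. The conditional variance of $\xi_t^\top M\xi_t$ is at most $2\|M\|_F^2/p^2$. Hence
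$$\xi_t^\top\hat w_t=\operatorname{tr}M/p+o(1)=\operatorname{tr}(I-R)/p+o(1).$$
The hypothesis and bounded convergence give $\mathbb E\operatorname{tr}(I-R)/p\to q_t^\star$.

Put $Z=a_1^\top LR^-La_1/p\ge0$, where $R^-$ omits the first sample. The Sherman–Morrison formula and isotropy give
$$\frac{\mathbb E\operatorname{tr}(I-R)}p=\frac{n_t}p\,\mathbb E\frac Z{1+Z},\qquad\mathbb EZ=\frac tp\big(\operatorname{tr}P-\mathbb E\operatorname{tr}(I-R)\big)+O(1/p).$$
By (28), $\mathbb EZ\to\tau$ and $\mathbb E[Z/(1+Z)]\to\tau/(1+\tau)$. Now take expectations in the identity
$$\frac{(Z-\tau)^2}{(1+\tau)^2(1+Z)}=\frac\tau{1+\tau}+\frac{Z-\tau}{(1+\tau)^2}-\frac Z{1+Z}.$$
The expectation tends to zero, so the Cauchy–Schwarz inequality gives $\mathbb E|Z-\tau|\to0$.

The variable $a_1^\top Pa_1/p-Z/t$ is nonnegative, and its mean tends to $\pi-\tau/t=q_t^\star$. Therefore
$$\limsup_{p\to\infty}\frac1p\,\mathbb E|a_1^\top Pa_1-\operatorname{tr}P|\le2q_t^\star\le2\alpha_tt.$$
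Letting $t\downarrow0$ shows that the left side vanishes. It also vanishes when $\operatorname{tr}P/p\to0$, by isotropy. Passing to subsequences on which the rank ratio converges shows that the convergence is uniform over projections. Finally, the symmetric part of any $B$ with $\|B\|\le1$ is a convex combination of matrices $2P-I$. Hence $\omega_p\to0$. ∎

## VII. Conclusion

Among centered isotropic features, the Gaussian formulas for soft and hard transfer hold exactly when quadratic forms satisfy a weak law of large numbers. The same condition thus governs the Marchenko–Pastur law for all projections of the features and the performance of these regularized perceptrons. The boundary between negative and positive transfer is the same throughout this class. Our results give no rate of convergence and do not cover $\lambda=0$.

## VIII. Appendix: Proofs of Lemmas 4 and 6

### A. Stationary Points

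Convexity and Assumption 4 give $|\partial_x\mathcal M_y(x;\tau)|\le C(1+|x|+|y|)$, uniformly in $\tau$. This justifies differentiating (4) under the expectation.

The function $T_2$ is concave, and $1/T_1$ is concave because it is a harmonic mean of affine functions. Hence $T_3$ is concave. The envelope $\mathcal M_y(x;\tau)$ is concave and nondecreasing in $1/\tau$. Thus $\mathcal O$ is concave in $\sigma$, and $J(q_*,r_*)=\mathcal O(q_*,r_*,\sigma_*)$.

*The case $r_*>0$.* Put $s=\sigma_*r_*$. We claim that $(q,r)\mapsto\mathcal O(q,r,s/r)$ is $\lambda$-strongly convex for $r>0$. Each term other than the ridge term is convex:

- The envelope is jointly convex in $(x,\tau)$ and nonincreasing in $\tau$, and $T_1(s/r)=\mathbb E[r/(\mu r+s)]$ is concave in $r$.
- The term $-\sigma r^2/2=-sr/2$ is linear.
- The function $T_2(s/r)=\mathbb E[\mu s/(\mu r+s)]$ is convex. The integrand is read as $s/r$ when $\mu=\infty$.
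- With the convention $\infty\cdot0=0$,
$$(q-\beta_1)^2T_3(s/r)=\min_{N:\ \mathbb EN=0}\mathbb E\big[\mu(q-\beta_1+N)^2+sN^2/r\big],$$
where $N$ ranges over square-integrable functions of $\mu$. This is a partial minimum of a jointly convex function.

The gradient vanishes at $(q_*,r_*)$, and $J(q,r)\ge\mathcal O(q,r,s/r)$. This proves (16) for $r>0$. For $r=0$, the bound on $\partial_x\mathcal M$ gives
$$J(q,0)\ge\mathcal O(q,0,s/r')\ge\mathcal O(q,r',s/r')-O(r'),$$
and we let $r'\downarrow0$.

*The case $r_*=0$.* The three nonnegative terms in the last equation of (15) must vanish. This has three consequences:

- We have $g=0$ almost surely, so the envelope term equals $\alpha\,\mathbb E\inf_x\ell(Y;x)$.
- Either $\beta_2=0$ or $\mu=0$ almost surely, so $\beta_2T_2\equiv0$.
- Either $q_*=\beta_1$, or $\mu$ is constant and so is $T_3$.

The function $T_3$ is nonnegative and nondecreasing on $(0,\infty)$. Letting $\sigma\downarrow0$ gives
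$$J(q,r)\ge\alpha\,\mathbb E\inf_x\ell(Y;x)+\frac\lambda2(q^2+r^2)+\frac12(q-\beta_1)^2T_3(0+).$$
The right side is $\lambda$-strongly convex. By the three facts above and the second equation of (15), it is minimized at $(q_*,0)$ with value $\mathcal O(q_*,0,\sigma_*)$. This proves (16). ∎

### B. Continuity of the Scalar Problem

Let $\mathcal M^{(k)}$ and $J_k$ correspond to $\ell^{(k)}$. We first show that, uniformly for bounded $(q,r)$,
$$\sup_{\tau>0}\big|\mathbb E\mathcal M_Y^{(k)}(X;\tau)-\mathbb E\mathcal M_Y(X;\tau)\big|\to0.\tag{29}$$
Fix $T>0$. For $\tau\le T$, both proximal points have absolute value at most $|X|+C_T(1+|Y|)$. The difference is therefore at most $\mathbb E\varrho_k(Y,|X|+C_T(1+|Y|))$, which tends to zero.

For $\tau>T$, use monotonicity in $\tau$ and the bound $\ell^{(k)}\ge\vartheta(y/k)\inf_x\ell(y;x)$. Both expectations lie between $\mathbb E\inf_x\ell(Y;x)-o(1)$ and $\mathbb E\mathcal M_Y(X;T)+o(1)$. By Dini's theorem, $\mathbb E\mathcal M_Y(X;T)$ decreases to $\mathbb E\inf_x\ell(Y;x)$ locally uniformly as $T\to\infty$. This proves (29).

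It follows that $J_k$ and $J$ are finite at the same points, and that $J_k-J\to0$ uniformly on bounded sets of such points. Letting $\sigma\downarrow0$ gives $J_k(q,r)\ge\frac\lambda2(q^2+r^2)$. Since $T_2(\sigma)\le\sigma$, we also have $J_k(\beta_1,\sqrt{\beta_2})\le C$. Hence the minimizers $(q_k,r_k)$ and the minima are bounded.

By Step 3 and Lemma 4, each $J_k$ satisfies (16) at $(q_k,r_k)$. Let $(q_*,r_*,C_*)$ be any limit point of $(q_k,r_k,\min J_k)$. Passing to the limit gives
$$J(q,r)\ge C_*+\frac\lambda2\big[(q-q_*)^2+(r-r_*)^2\big].$$
The function $J$ is a supremum of continuous functions, so it is lower semicontinuous and $J(q_*,r_*)\le C_*$. Thus $(q_*,r_*)$ is the unique minimizer of $J$, and $C_*$ is its minimum. All limit points coincide, which proves the lemma. ∎

## References

[1] O. Dhifallah and Y. M. Lu, "Phase transitions in transfer learning for high-dimensional perceptrons," arXiv:2101.01918, 2021.

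[2] Y. Dar and R. G. Baraniuk, "Double double descent: On generalization errors in transfer learning between linear regression tasks," *SIAM J. Math. Data Sci.*, 2022.

[3] R. Ghane, D. Akhtiamov, and B. Hassibi, "Universality in transfer learning for linear models," *NeurIPS*, 2024; arXiv:2410.02164.

[4] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, vol. 51, pp. 1799–1823, 2023.

[5] H. Hu and Y. M. Lu, "Universality laws for high-dimensional learning with random features," *IEEE Trans. Inf. Theory*, 2023.

[6] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *COLT*, 2022; arXiv:2202.08832, revised 2026.

[7] M. C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

[8] C. Louart, "A central limit theorem for regularized M-estimators," arXiv:2608.15034, 2026.

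[9] T. Zhang, C. Louart, M. Tiomoko, and Z. Liao, "An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization," arXiv:2611.27754, 2026.

[10] P. Yaskov, "The necessary and sufficient conditions in the Marchenko–Pastur theorem," arXiv:1511.02711, 2015.

[11] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probab. Theory Related Fields*, 2018.

[12] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, 2010.

[13] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory Probab. Appl.*, vol. 25, 1980.

[14] P. Hall and K.-C. Li, "On almost linearity of low dimensional projections from high dimensional data," *Ann. Statist.*, 1993.

[15] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

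[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
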